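\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\quad}

\title{\bf Connection between MP and DPP for Stochastic Recursive Optimal Control Problems: When the Set Inclusions Are Equalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Along an optimal trajectory of a stochastic recursive control problem, the ratio $pq^{-1}$ of the adjoint processes is known to lie between the first-order sub- and super-jets of the value function. We bound the super-jet from the other side. For Lipschitz $C^1$ coefficients and an arbitrary control domain, it lies in the affine space through $pq^{-1}$ orthogonal to all the diffusion directions available earlier, transported by the linearized flow. Suppose in addition that the derivatives of the coefficients are locally equicontinuous and that a H\"ormander condition, uniform in the control, holds at the initial point. Then almost surely, at all later times, both jets equal $\{pq^{-1}\}$, although the value function need not be $C^1$. If the derivatives are Lipschitz and the Malliavin matrix is invertible, the remainder of the first-order expansion is $O(|y|^2\log^\gamma(1/|y|))$ for every $\gamma>1$. An example shows that this fails for $\gamma=1$.
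\end{abstract}

\section{INTRODUCTION}

The maximum principle (MP) describes an optimal control through an adjoint variable, and the dynamic programming principle (DPP) does so through the value function $V$. When $V$ is smooth, the adjoint variable is, up to sign, the gradient of $V$ along the optimal state. See Fleming and Rishel \cite{FR75} for deterministic systems and Bensoussan \cite{Ben82} for stochastic ones. When $V$ is not smooth, this identity is replaced by inclusions involving the sub- and super-jets of $V$; see Zhou \cite{Zhou90} and Yong and Zhou \cite{YZ99}.

In a stochastic recursive problem the cost is given by a {\it backward stochastic differential equation} (BSDE) \cite{PP90,DE92,EPQ97}. The DPP and the local MP for such problems are due to Peng \cite{Peng92,Peng93,Peng97}, and the MP involves an adjoint triple $(p,q,k)$. Shi \cite{Shi10} proved that $pq^{-1}=V_x$ along the optimal state $\bar X$ when $V$ is smooth. Nie, Shi and Wu \cite[Theorem 3.1]{NSW16} removed the smoothness assumption. For a convex control domain they obtained
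\begin{equation}\label{old}
D_x^{1,-}V(s,\bar X(s))\subset\{p(s)q^{-1}(s)\}\subset D_x^{1,+}V(s,\bar X(s)),
\end{equation}
and showed that both inclusions can be strict. In \cite{NSW17} they treated non-convex domains and second-order jets, for $C^2$ coefficients. Relations of this kind have since been proved for fully coupled systems \cite{HJX}, systems with jumps \cite{WS24}, evolution equations \cite{HLT25} and risk-sensitive costs \cite{DS26}.

The inclusions (\ref{old}) do not say how large the super-jet is, or whether the sub-jet is nonempty. So they leave open when the classical identity is true. Three earlier results are closest to this question. Hu, Liu and Tang \cite{HLT25} give additional assumptions under which $V$ is globally $C^{1,1}$ in the state. Federico, Ferrari and Rosestolato \cite{FFR25} show that semiconvex supersolutions of elliptic {\it Hamilton--Jacobi--Bellman} (HJB) equations are differentiable along the range of the diffusion coefficient. For deterministic Mayer problems, Cannarsa, Frankowska and Scarinci \cite{CFS15} show that Fr\'echet and proximal subdifferentiability propagate forward along optimal trajectories.

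We show that optimality and noise together create differentiability, also in directions in which no noise acts. The control domain is arbitrary, the diffusion may be controlled and degenerate, and no convexity is assumed.
\begin{itemize}
\item For Lipschitz $C^1$ coefficients, Theorem 3.1 extends (\ref{old}) by the inclusion
\[
D_x^{1,+}V(s,\bar X(s))\subset p(s)q^{-1}(s)+\mathcal R(s)^\perp .
\]
The explicit subspace $\mathcal R(s)$ contains the transport, by the linearized flow, of every diffusion direction available before time $s$, whether or not the optimal control used it. It cannot be enlarged in general (Example 3.1).
\item If the derivatives of the coefficients are also locally equicontinuous and a control-uniform H\"ormander condition holds at the initial point, then almost surely (\ref{old}) consists of equalities at all later times (Theorem 3.2). This does not come from regularity of the HJB equation: $V$ may still be singular on a hypersurface (Example 3.2).
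\item If the derivatives are Lipschitz and the Malliavin matrix is invertible, the first-order expansion of $V$ at $\bar X(s)$ has remainder $O(|y|^2\log^\gamma(1/|y|))$ for every $\gamma>1$ (Theorem 3.3). This range of $\gamma$ is optimal. In contrast with \cite{CFS15}, proximal subdifferentiability can be lost along an optimal trajectory (Example 3.4).
\end{itemize}

We use several known tools. The duality computation is that of \cite{NSW16,YZ99}, and spike variations of the diffusion come from Peng \cite{Peng90}. Shifting the Brownian motion by Girsanov's theorem is Bismut's idea \cite{Bis81}, also used in Krylov's quasiderivatives \cite{Kry04}. The iteration of brackets follows the probabilistic proof of H\"ormander's theorem \cite{Bis81,Nua06}. We combine them with a maximal inequality for the loss of optimality of a perturbed system. In this way the optimal control is never differentiated, and the optimal state need not have a density.

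Section 2 formulates the problem and collects the facts we use. Section 3 contains the main results, their proofs and the examples. Section 4 has some concluding remarks.

\section{Problem Statement and Preliminaries}

Fix $T>0$ and a nonempty subset $\U$ of a Euclidean space. As in \cite{NSW16,YZ99}, we use the weak formulation. For $t\in[0,T)$, the set $\mathcal U^w[t,T]$ consists of the tuples $(\Omega,\F,\PP,W;u)$ in which $W$ is a $d$-dimensional Brownian motion on $[t,T]$ with $W(t)=0$, defined on a complete probability space, and $u$ is a $\U$-valued process, progressively measurable for the augmented filtration $\{\F_s\}$ of $W$. For $x\in\R^n$, consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX(s)&=b(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s),\\
-dY(s)&=f(s,X(s),Y(s),Z(s),u(s))ds-Z(s)dW(s),\quad s\in[t,T],\\
X(t)&=x,\qquad Y(T)=\phi(X(T)).
\end{aligned}
\right.
\end{equation}
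Here $Y$ is scalar, and $\sigma^1,\dots,\sigma^d$ denote the columns of $\sigma$. We assume the following.

\head{(H1)} $b,\sigma$ are continuous, Lipschitz in $x$ uniformly in $(s,u)$, and $|b|+|\sigma|\le C(1+|x|)$.

\head{(H2)} $f,\phi$ are continuous, Lipschitz in $(x,y,z)$ uniformly in $(s,u)$, and $|f(s,x,0,0,u)|\le C(1+|x|)$.

\head{(H3)} For each $(s,u)$, the functions $b,\sigma,f,\phi$ are continuously differentiable in $(x,y,z)$.

\medskip
These are implied by the hypotheses of \cite{NSW16}. Under (H1) and (H2), system (\ref{sys}) has a unique solution, and the cost $J(t,x;u):=-Y(t)$ is deterministic.

\head{Problem (RSOCP).} Given $(t,x)\in[0,T)\times\R^n$, minimize $J(t,x;u)$ over $\mathcal U^w[t,T]$.

\medskip
The value function is $V(t,x):=\inf_uJ(t,x;u)$, with $V(T,\cdot)=-\phi$. Let $G^u_{s,r}[\xi]$ be the value at time $s$ of the solution to the BSDE in (\ref{sys}) on $[s,r]$ with terminal value $\xi$. We use Peng's DPP \cite{Peng92,Peng97} in the following form.

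\head{Proposition 2.1} {\it Let (H1), (H2) hold. Then $V$ is continuous, and Lipschitz in $x$ uniformly in time. For every $u\in\mathcal U^w[t,T]$ and $t\le s\le r\le T$,
\begin{equation}\label{dpp}
-V(s,X(s))\ge G^u_{s,r}\big[-V(r,X(r))\big],\quad\PP\mbox{-a.s.}
\end{equation}}

The standard proof needs no property of $\U$. Indeed, $J(s,\cdot\,;u)$ is Lipschitz uniformly in $u$, and conditioning on $\F_s$ gives (\ref{dpp}) for $r=T$. For general $r$, one cuts $\R^n$ into small cells, continues $u$ after time $r$ by a control that is nearly optimal on the cell containing $X(r)$, and applies the case $r=T$ to the new control. These inequalities also give $|V(s,x)-V(r,x)|\le C(1+|x|)|r-s|^{1/2}$.

From now on $(t,x)$ is fixed, $\bar u$ is an optimal control, and $\bar\Theta=(\bar X,\bar Y,\bar Z)$ is the corresponding solution. A bar over a coefficient or a derivative means evaluation along $(s,\bar\Theta(s),\bar u(s))$. The adjoint equation of \cite{Peng93,NSW16} is
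\begin{equation}\label{adj}
\left\{
\begin{aligned}
-dp&=\Big[\bar b_x^\top p-\bar f_x^\top q+\sum_j(\bar\sigma_x^j)^\top k^j\Big]ds-k\,dW,& p(T)&=-\phi_x(\bar X(T))^\top q(T),\\
dq&=q\bar f_y\,ds+q\bar f_z\,dW,& q(t)&=1.
\end{aligned}
\right.
\end{equation}
Since $q>0$, we may put $\tilde p:=pq^{-1}$. The linearized flow $\Phi$, with $\Phi(t)$ the identity matrix, and its inverse satisfy
\begin{equation}\label{flow}
d\Phi=\bar b_x\Phi\,ds+\sum_j\bar\sigma^j_x\Phi\,dW^j,\qquad
d\Phi^{-1}=-\Phi^{-1}\Big[\Big(\bar b_x-\sum_j\bar\sigma^j_x\bar\sigma^j_x\Big)ds+\sum_j\bar\sigma^j_x\,dW^j\Big].
\end{equation}
By the usual $L^m$ estimates \cite{EPQ97,YZ99}, the suprema over $[t,T]$ of $|\bar X|,|\bar Y|,|p|,q,q^{-1},|\Phi|,|\Phi^{-1}|$ and the integrals of $|\bar Z|^2,|k|^2$ have moments of every order. We use this without further mention.

Some statements need one of two further assumptions.

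\head{(H4)} On bounded sets of $(x,y,z)$, the derivatives in (H3) have a modulus of continuity in $(x,y,z)$ that does not depend on $(s,u)$.

\head{(H5)} The derivatives in (H3) are Lipschitz in $(x,y,z)$, uniformly in $(s,u)$.

\medskip
Assumption (H4) is automatic if $\U$ is compact and the derivatives are jointly continuous. The hypotheses of \cite{NSW17} imply (H5), and (H5) implies (H4).

The super-jet $D_x^{1,+}V(s,x)$ is the set of $\xi\in\R^n$ such that $V(s,x+y)\le V(s,x)+\langle\xi,y\rangle+o(|y|)$ as $y\to0$. The sub-jet $D_x^{1,-}V(s,x)$ is defined by the reverse inequality. A function $v$ is {\it locally semiconcave} if locally, for some modulus $\varpi$ and all $\vartheta\in[0,1]$,
\begin{equation}\label{sc}
\vartheta v(y_1)+(1-\vartheta)v(y_0)-v(\vartheta y_1+(1-\vartheta)y_0)\le\vartheta(1-\vartheta)|y_1-y_0|\,\varpi(|y_1-y_0|).
\end{equation}
The next result is in Cannarsa and Sinestrari \cite[Section 3.3]{CS04}.

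\head{Proposition 2.2} {\it If $v$ is locally semiconcave on $\R^n$, then each $D^{1,+}v(x)$ is nonempty and compact, and
$v(x+y)=v(x)+\min_{\xi\in D^{1,+}v(x)}\langle\xi,y\rangle+o(|y|)$ as $y\to0$.}

\section{Main Results}

Let $E_0$ be the span of the vectors $a$ for which $\ep\mapsto V(t,x+\ep a)$ is differentiable at $0$. It may be $\{0\}$. Define the random subspaces
\[
\mathcal S(s):=E_0+\spn\big\{\Phi^{-1}(r)\sigma^j(r,\bar X(r),u):\ t\le r<s,\ u\in\U,\ 1\le j\le d\big\},\qquad
\mathcal R(s):=\Phi(s)\mathcal S(s).
\]
Note that $\mathcal S(s)$ increases with $s$. We write the remainder of the first-order expansion as
\[
\Delta(s,y):=V(s,\bar X(s))+\langle\tilde p(s),y\rangle-V(s,\bar X(s)+y).
\]

\head{Theorem 3.1} {\it Let (H1)--(H3) hold, let $\bar u$ be optimal for Problem (RSOCP) at $(t,x)$, and let $(p,q,k)$ solve (\ref{adj}).

(i) Almost surely, for all $s\in[t,T]$,
\begin{equation}\label{main}
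D_x^{1,-}V(s,\bar X(s))\subset\{\tilde p(s)\},\qquad
D_x^{1,+}V(s,\bar X(s))\subset\tilde p(s)+\mathcal R(s)^\perp .
\end{equation}
Moreover, for each fixed $s$, $\tilde p(s)\in D_x^{1,+}V(s,\bar X(s))$ almost surely.

(ii) Let (H4) hold as well. Then almost surely, for all $s\in[t,T]$, we have $\tilde p(s)\in D_x^{1,+}V(s,\bar X(s))$, and $\Delta(s,y)=o(|y|)$ as $y\to0$ in $\mathcal R(s)$. In particular, whenever $\mathcal R(s)=\R^n$, the function $V(s,\cdot)$ is differentiable at $\bar X(s)$ and
\begin{equation}\label{equal}
D_x^{1,-}V(s,\bar X(s))=\{p(s)q^{-1}(s)\}=D_x^{1,+}V(s,\bar X(s)).
\end{equation}}

The proof compares the optimal system with perturbed ones. Take an initial state $x'$, a control $u'$ on the same space, and a deterministic Borel function $h:[t,T]\to\R^d$ with $|h|\le1$. Let $\Theta'=(X',Y',Z')$ solve (\ref{sys}) with data $x',u'$, and with $b,f$ replaced by
\[
b+\sigma h,\qquad f-\langle z,h\rangle .
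\]
This is the original system driven by $W^h:=W+\int_t^\cdot h\,d\tau$. The process $W^h$ generates $\{\F_s\}$, and it is a Brownian motion under an equivalent measure whose density has all moments. Hence the perturbed system is admissible, and (\ref{dpp}) applies to it. Taking $r=T$ there, we see that the continuous process
\[
R'(s):=-V(s,X'(s))-Y'(s)
\]
is nonnegative. It measures the loss of optimality, and $R'(t)$ is deterministic.

\head{Lemma 3.1} {\it Let (H1), (H2) hold. For each $\kappa\in(0,1)$ there is $C_\kappa$, independent of $(x',u',h)$, such that
\[
\PP\Big(\sup_{t\le s\le T}R'(s)>\lambda\Big)\le C_\kappa\big(R'(t)/\lambda\big)^\kappa,\qquad\lambda>0 .
\]
In particular, almost surely $V(s,\bar X(s))=-\bar Y(s)$ for all $s$.}

\smallskip
{\it Proof.}\quad Fix a grid $t=s_0<\dots<s_N=T$. On $[s_i,s_{i+1}]$, let $(Y^i,Z^i)$ solve the perturbed BSDE with terminal value $-V(s_{i+1},X'(s_{i+1}))$. The difference $(Y^i-Y',Z^i-Z')$ solves a linear BSDE with generator $\alpha y+\langle\beta,z\rangle$, where $\alpha,\beta$ are bounded in terms of the Lipschitz constant of $f$ alone. Paste these coefficients together, and let $dL=L(\alpha\,ds+\beta\,dW)$, $L(t)=1$. By (\ref{dpp}),
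\[
L(s_i)R'(s_i)\ge L(s_i)\big(Y^i-Y'\big)(s_i)=\E\big[L(s_{i+1})R'(s_{i+1})\,\big|\,\F_{s_i}\big].
\]
Thus $LR'$ is a nonnegative supermartingale on the grid. Let $A$ be the event that $R'>\lambda$ at some grid time, and let $\tau$ be the first such time, with $\tau=T$ off $A$. Optional stopping gives $\lambda\E[L(\tau)1_A]\le R'(t)$. By H\"older's inequality,
\[
\PP(A)\le\big(\E[L(\tau)1_A]\big)^\kappa\Big(\E\sup_sL(s)^{-\kappa/(1-\kappa)}\Big)^{1-\kappa}\le C_\kappa\big(R'(t)/\lambda\big)^\kappa ,
\]
with $C_\kappa$ independent of the grid. Now refine the grid and use the continuity of $R'$. The last assertion is the case $(x',u',h)=(x,\bar u,0)$.\quad$\Box$

\medskip
We use three families of perturbations, indexed by small $\ep>0$. Each has an end time $r_\ep$ and a direction $\theta_\ep$. The data that are not mentioned keep the values $(x,\bar u,0)$.
\begin{itemize}
\item[(A)] For $a\in\R^n$, take $x'=x+\ep a$. Put $r_\ep=t$ and $\theta_\ep=a$.
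\item[(B)] For $r\in(t,T]$ and $e\in\{\pm e_1,\dots,\pm e_d\}$, take $h=\ep e1_{[t,r]}$. Put $r_\ep=r$ and $\theta_\ep=\int_t^r\Phi^{-1}\bar\sigma e\,d\tau$.
\item[(C)] For $r\in[t,T)$ and $u\in\U$, take $u'=u$ on $I=[r+\ep^2,r+2\ep^2]$ and $u'=\bar u$ elsewhere. Put $r_\ep=r+2\ep^2$ and
\[
\theta_\ep=\ep^{-1}\int_I\Lambda_u\,dW,\qquad\Lambda_u(\tau):=\Phi^{-1}(\tau)\big[\sigma(\tau,\bar X(\tau),u)-\bar\sigma(\tau)\big].
\]
\end{itemize}
Write $\hat\Theta=(\hat X,\hat Y,\hat Z):=\Theta'-\bar\Theta$, and set
\[
\mathcal E_\ep:=\sup_{r_\ep\le s\le T}\Big\{\big|\hat X(s)-\ep\Phi(s)\theta_\ep\big|+\big|q(s)\hat Y(s)+\langle p(s),\hat X(s)\rangle\big|\Big\}.
\]

\head{Lemma 3.2} {\it Let (H1)--(H3) hold. For each of these families there is a deterministic $\delta(\ep)=o(\ep)$ such that
\begin{equation}\label{var}
\PP(\mathcal E_\ep>\lambda)\le\delta(\ep)/\lambda\quad(\lambda>0),\qquad
\big|\hat Y(t)+\langle p(t),\hat X(t)\rangle\big|\le\delta(\ep).
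\end{equation}
Under (H5), one can take $\delta(\ep)=C\ep^2$ in cases (A) and (B).}

\smallskip
{\it Proof.}\quad Put $M_\ep:=\sup|\hat X|+\sup|\hat Y|+\|\hat Z\|_{L^2(t,T)}$. The stability estimates for SDEs and BSDEs give $M_\ep=O(\ep)$ in every $L^m(\Omega)$. In case (C) this uses $|I|=\ep^2$ and $\int_I|\bar Z|\,d\tau\le\ep\|\bar Z\|_{L^2(t,T)}$. We have
\[
\left\{
\begin{aligned}
d\hat X&=(\bar b_x\hat X+b^\circ+b^*)ds+\sum_j(\bar\sigma_x^j\hat X+\sigma^{\circ j}+\sigma^{*j})dW^j,\\
-d\hat Y&=(\bar f_x\hat X+\bar f_y\hat Y+\bar f_z\hat Z+f^\circ+f^*)ds-\hat Z\,dW,\qquad
\hat Y(T)=\phi_x(\bar X(T))\hat X(T)+\phi^\circ .
\end{aligned}
\right.
\]
Here $b^\circ:=b(s,X',\bar u)-\bar b-\bar b_x\hat X$, and $\sigma^\circ,f^\circ,\phi^\circ$ are the analogous Taylor remainders. The starred terms vanish after $r_\ep$ and are given by
\[
\begin{gathered}
b^*=b(s,X',u')+\sigma(s,X',u')h-b(s,X',\bar u),\qquad\sigma^*=\sigma(s,X',u')-\sigma(s,X',\bar u),\\
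f^*=f(s,\Theta',u')-\langle Z',h\rangle-f(s,\Theta',\bar u).
\end{gathered}
\]

{\it Taylor remainders.} Let $\nabla$ denote the derivative in $(x,y,z)$, and put
\[
\omega_\ep(s):=\sum_{g=b,\sigma,f}\int_0^1\big|\nabla g(s,\bar\Theta+\vartheta\hat\Theta,\bar u)-\nabla g(s,\bar\Theta,\bar u)\big|\,d\vartheta .
\]
Define $\omega_\ep^\phi$ in the same way from $\phi_x$. Then
\begin{equation}\label{rem}
Q_\ep:=\|b^\circ\|_{L^2(t,T)}+\|\sigma^\circ\|_{L^2(t,T)}+\|f^\circ\|_{L^1(t,T)}+|\phi^\circ|
\le C\big(\|\omega_\ep\|_{L^2(t,T)}+\omega^\phi_\ep\big)M_\ep .
\end{equation}
The functions $\omega_\ep,\omega_\ep^\phi$ are bounded, and by (H3) they tend to $0$ in measure. Hence $Q_\ep=o(\ep)$ in every $L^m(\Omega)$. Under (H5), $Q_\ep\le CM_\ep^2=O(\ep^2)$.

{\it The state.} By (\ref{flow}),
\[
\Phi^{-1}(s)\hat X(s)=\hat X(t)+\int_t^s\Phi^{-1}\Big[b^\circ+b^*-\sum_j\bar\sigma_x^j(\sigma^{\circ j}+\sigma^{*j})\Big]d\tau+\int_t^s\Phi^{-1}(\sigma^\circ+\sigma^*)\,dW .
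\]
In case (A) the starred terms are zero. In case (B), $\sigma^*=0$ and $|b^*-\ep\bar\sigma e1_{[t,r]}|\le C\ep|\hat X|$. In case (C), $|b^*|+|\sigma^*|\le C(1+|X'|)1_I$ and $|\sigma^*-1_I\Phi\Lambda_u|\le C|\hat X|1_I$. In all three cases the Burkholder--Davis--Gundy and H\"older inequalities give
\begin{equation}\label{state}
\E\sup_{s\ge r_\ep}\big|\hat X(s)-\ep\Phi(s)\theta_\ep\big|\le C\big(\ep^2+\|Q_\ep\|_{L^4(\Omega)}\big).
\end{equation}

{\it The cost.} It\^o's formula and (\ref{adj}) yield
\begin{equation}\label{dual}
\begin{aligned}
q(s)\hat Y(s)+\langle p(s),\hat X(s)\rangle=\E\Big[q(T)\phi^\circ+\int_s^T\big\{&q(f^\circ+f^*)-\langle p,b^\circ+b^*\rangle\\
&-\operatorname{tr}[k^\top(\sigma^\circ+\sigma^*)]\big\}d\tau\,\Big|\,\F_s\Big].
\end{aligned}
\end{equation}
For $s\ge r_\ep$, the right side is bounded in absolute value by the martingale $\E[\Xi|\F_s]$, where $\Xi:=C(\sup q+\sup|p|+\|k\|_{L^2(t,T)})Q_\ep$. Doob's maximal inequality and (\ref{state}) prove the first bound in (\ref{var}).

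For the second bound, take $s=t$ in (\ref{dual}). Only the starred terms remain to be estimated. In case (C), $|f^*|\le C(1+|\Theta'|)1_I$, so their contribution is at most
\[
C\ep^2+C\ep\Big(\E\int_I(|k|^2+|\bar Z|^2)\,d\tau\Big)^{1/2}=o(\ep).
\]
In case (B) it equals $\ep c(e)+O(\ep^2)$, where $c(e):=-\E\int_t^r\langle q\bar Z+\bar\sigma^\top p,e\rangle\,d\tau$. Thus $\hat Y(t)=\ep c(e)+o(\ep)$. Optimality gives $\hat Y(t)\le0$ for both $e$ and $-e$, so $c(e)=0$.\quad$\Box$

\head{Lemma 3.3} {\it Under (H1)--(H4), each $V(s,\cdot)$ is locally semiconcave. If (H5) holds too, then $V(s,\cdot)-C|\cdot|^2$ is concave for a constant $C$ independent of $s$.}

\smallskip
{\it Proof.}\quad The case $s=T$ is clear. For $s<T$, note that case (A) of Lemma 3.2 did not use optimality. We may therefore apply it at any initial pair $(s,y)$, with any control $u$ and its adjoint process $p^u$, and with $|a|=1$. For $y$ in a ball, the moment bounds are uniform in $(y,u,a)$. So the set where $|\Theta|>N$ or $|\hat\Theta|>\varrho$ has measure at most $C(N^{-2}+\ep^2\varrho^{-2})$. By (H4), $\omega_\ep$ and $\omega_\ep^\phi$ then tend to $0$ in measure uniformly in $(y,u,a)$. From (\ref{rem}) and (\ref{dual}) we get
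\[
\big|J(s,y+z;u)-J(s,y;u)-\langle p^u(s),z\rangle\big|\le\tfrac12|z|\,\varpi(|z|),\qquad|z|\le1,
\]
with one modulus $\varpi$ for all $u$ and all $y$ in the ball. Apply this at $y=\vartheta y_1+(1-\vartheta)y_0$ with $z=y_1-y$ and $z=y_0-y$. Average the two inequalities, use $V\le J$, and take the infimum over $u$. This gives (\ref{sc}) for $|y_1-y_0|\le1$.

The moment bounds on $M_\ep/\ep$ and on the adjoint processes do not depend on $(s,y)$ at all. Hence under (H5) we may take $\varpi(\ep)=C\ep$ globally, which gives the second assertion.\quad$\Box$

\medskip
{\it Proof of Theorem 3.1.}\quad {\it Step 1.} By the definition of $R'$ and the last assertion of Lemma 3.1,
\[
\Delta(s,\hat X(s))=R'(s)+\hat Y(s)+\langle\tilde p(s),\hat X(s)\rangle .
\]
The function $\Delta(s,\cdot)$ is Lipschitz with constant $C+\sup|\tilde p|$. Therefore, with the finite random variable $K_0:=C+\sup|\tilde p|+\sup q^{-1}$,
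\begin{equation}\label{key}
\sup_{s\ge r_\ep}\big|\Delta(s,\ep\Phi(s)\theta_\ep)-R'(s)\big|\le K_0\,\mathcal E_\ep .
\end{equation}
Since $R'\ge0$, case (A) of Lemma 3.2 shows that for every $a$ the negative parts satisfy
\begin{equation}\label{one}
\ep^{-1}\sup_{s\ge t}\big[\Delta(s,\ep\Phi(s)a)\big]^-\to0\quad\mbox{in probability}.
\end{equation}

In cases (B) and (C), $R'(t)=-\hat Y(t)=o(\ep)$ by (\ref{var}). Choose a basis of $E_0$ made of directions along which $V(t,\cdot)$ is differentiable at $x$, and let $a$ or $-a$ belong to it. In case (A) we then have
\[
R'(t)=-\hat Y(t)-\big[V(t,x+\ep a)-V(t,x)\big]=\ep c(a)+o(\ep),\qquad c(-a)=-c(a).
\]
As $R'(t)\ge0$ for both signs, again $R'(t)=o(\ep)$. For all these families, Lemmas 3.1 and 3.2 and (\ref{key}) give
\begin{equation}\label{two}
\ep^{-1}\sup_{s\ge r_\ep}\big|\Delta(s,\ep\Phi(s)\theta_\ep)\big|\to0\quad\mbox{in probability}.
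\end{equation}

{\it Step 2.} In case (C), put $N_\ep(r):=\ep^{-1}[W(r+2\ep^2)-W(r+\ep^2)]$ and
\[
F^u_\ep(r):=\ep^{-1}\sup_{s\ge r+2\ep^2}\big|\Delta\big(s,\ep\Phi(s)\Lambda_u(r)N_\ep(r)\big)\big|,
\]
both being $0$ if $r+2\ep^2>T$. Almost every $r$ is a Lebesgue point, in mean square, of the $L^2(\Omega)$-valued function $\Lambda_u$. At such $r$, It\^o's isometry gives $\theta_\ep-\Lambda_u(r)N_\ep(r)\to0$ in $L^2(\Omega)$, so $F_\ep^u(r)\to0$ in probability by (\ref{two}). Since $F_\ep^u$ is jointly measurable,
\begin{equation}\label{three}
F^u_\ep\to0\quad\mbox{in }dr\times d\PP\mbox{-measure}.
\end{equation}

Let $\U_0$ be a countable dense subset of $\U$. Consider (\ref{one}) for rational $a$; (\ref{two}) for the signed basis vectors of $E_0$ and for case (B) with rational $r$; and (\ref{three}) for $u\in\U_0$. These are countably many limits. Hence there is one deterministic sequence $\ep_i$, with $\ep_{i+1}\le\ep_i/2$, along which all of them hold almost everywhere.

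For fixed $r<T$, the intervals $[r+\ep_i^2,r+2\ep_i^2]$ are disjoint. So for large $i$ the vectors $N_{\ep_i}(r)$ are independent standard Gaussians, and almost surely every point of $\R^d$ is a cluster point of this sequence. By Fubini's theorem, almost surely this property and the limits $F^u_{\ep_i}(r)\to0$, $u\in\U_0$, hold for almost every $r$. In Steps 3 and 4 we fix a sample point outside all these null sets, and an arbitrary $s\in[t,T]$.

{\it Step 3.} If $\xi\in D_x^{1,-}V(s,\bar X(s))$, then $\Delta(s,y)\le\langle\tilde p(s)-\xi,y\rangle+o(|y|)$. By (\ref{one}), $\langle\tilde p(s)-\xi,\Phi(s)a\rangle\ge0$ for all rational $a$. Hence $\xi=\tilde p(s)$.

Now let $\xi\in D_x^{1,+}V(s,\bar X(s))$ and $\zeta:=\Phi(s)^\top(\xi-\tilde p(s))$. For each $\theta\in\R^n$,
\[
\Delta(s,\ep\Phi(s)\theta)\ge-\ep\langle\zeta,\theta\rangle-o(\ep).
\]
So $\langle\zeta,\theta\rangle\ge0$ whenever the left side is $o(\ep)$ along some sequence $\ep\to0$. By Step 2 and the Lipschitz continuity of $\Delta(s,\cdot)$, this is true for both $\theta$ and $-\theta$ when $\theta$ is
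\begin{itemize}
\item a basis vector of $E_0$;
\item $\int_t^r\Phi^{-1}\bar\sigma^j\,d\tau$, with $r\in(t,s]$ rational;
\item $\Lambda_u(r)e$, with $u\in\U_0$, $e\in\R^d$, and $r\in[t,s)$ outside a null set.
\end{itemize}
Thus $\zeta$ is orthogonal to all these vectors. The second group gives $\zeta^\top\Phi^{-1}\bar\sigma=0$ a.e.\ on $[t,s]$. The third then gives $\zeta^\top\Phi^{-1}(r)\sigma(r,\bar X(r),u)=0$ for a.e.\ $r<s$ and all $u\in\U_0$. By continuity this holds for all $r\in[t,s)$ and $u\in\U$. Hence $\zeta\perp\mathcal S(s)$, which proves (\ref{main}).

{\it Step 4.} Assume (H4). By Lemma 3.3 and Proposition 2.2,
\[
\Delta(s,y)=\max_{\xi\in D_x^{1,+}V(s,\bar X(s))}\langle\tilde p(s)-\xi,y\rangle+o(|y|).
\]
By (\ref{one}) the maximum is nonnegative for a dense set of $y$, hence for all $y$. This means that $\tilde p(s)\in D_x^{1,+}V(s,\bar X(s))$. By (\ref{main}) the maximum is zero for $y\in\mathcal R(s)$. This proves (ii).

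{\it Step 5.} The last assertion of (i) follows as in \cite{NSW16}. It is clear for $s=T$. Fix $s<T$, realize all processes on the Wiener space, and condition on $\F_s$. Almost surely, $\bar u$ is then an admissible control from $(s,\bar X(s))$, with cost $V(s,\bar X(s))$ and adjoint triple $(p,q,k)/q(s)$. By case (A) of Lemma 3.2, the Lipschitz function $J(s,\cdot\,;\bar u)$ is differentiable at $\bar X(s)$ with gradient $\tilde p(s)$. It touches $V(s,\cdot)$ from above at that point.\quad$\Box$

\head{Remark 3.1} If $V(t,\cdot)$ is differentiable at $x$, which is true for almost every $x$, then $E_0=\R^n$. Under (H1)--(H4), (\ref{equal}) then holds on all of $[t,T]$ with no condition on $\sigma$. This is a stochastic counterpart of the first-order propagation in \cite{CFS15}.

\medskip
We next give a condition on the dynamics alone that yields (\ref{equal}), even if $V(t,\cdot)$ is singular at $x$. For vector fields, write $[B,A]:=A_xB-B_xA$. For $u\in\U$ and a field $A(s,y)$ of class $C^{1,2}$, set
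\[
\mathcal M^j_uA:=[\sigma^j,A],\qquad
\mathcal L_uA:=A_s+[b,A]+\sum_j\Big\{\tfrac12A_{xx}(\sigma^j,\sigma^j)-\sigma^j_x[\sigma^j,A]\Big\},
\]
where $b,\sigma$ are evaluated at $(s,y,u)$. Only first derivatives of $b$ and $\sigma$ appear. Our control-uniform H\"ormander condition is the following.

\head{(H6)} There are $C^{1,2}$ fields $A_1,\dots,A_N$, not depending on the control, whose values at $(t,x)$ span $\R^n$, and a neighbourhood of $(t,x)$ on which, for every $l$ and every $u\in\U$, pointwise,
\[
A_l\in\spn\big\{\sigma^j(\cdot,\cdot,v),\ A_i,\ \mathcal M_u^jA_i,\ \mathcal L_uA_i:\ v\in\U,\ i<l,\ 1\le j\le d\big\}.
\]
We say that {\bf (H6$'$)} holds if this remains true when only $v=u$ is allowed.

\medskip
By the Malliavin matrix we mean the reduced one, computed with the control process held fixed:
\[
\Gamma(s):=\int_t^s\Phi^{-1}\bar\sigma\,(\Phi^{-1}\bar\sigma)^\top d\tau .
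\]

\head{Theorem 3.2} {\it Let (H1)--(H3) and (H6) hold, and let $\bar u$ be any optimal control at $(t,x)$. Then almost surely $\mathcal R(s)=\R^n$ for all $s\in(t,T]$. If (H4) also holds, then almost surely (\ref{equal}) holds for all $s\in(t,T]$, that is,
\[
V_x(s,\bar X(s))\ \mbox{exists and equals}\ p(s)q^{-1}(s).
\]
Under (H6$'$), almost surely $\Gamma(s)$ is invertible for all $s\in(t,T]$.}

\medskip
A vector orthogonal to $\mathcal S(s)$ depends on the path up to time $s$, so we need a pathwise lemma.

\head{Lemma 3.4} {\it Let $d\eta=\alpha\,ds+\sum_j\beta^jdW^j$ be an $\R^n$-valued It\^o process, and let $H(s):=\spn\{\eta(r):t\le r\le s\}$. Then almost surely $\alpha(s),\beta^j(s)\in H(s)$ for almost every $s$.}

\smallskip
{\it Proof.}\quad For rational $r\in(t,T)$, let $\Pi_r$ be the orthogonal projection onto $H(r)^\perp$. It is $\F_r$-measurable. Put $\tau_r:=\inf\{s\ge r:\Pi_r\eta(s)\ne0\}\wedge T$. The It\^o process $\Pi_r\eta$ vanishes on $[r,\tau_r]$. By uniqueness of the semimartingale decomposition, $\Pi_r\alpha=\Pi_r\beta^j=0$ a.e.\ on this interval, on which $H=H(r)$. An increasing family of subspaces of $\R^n$ is locally constant off a finite set of times. Hence the intervals $[r,\tau_r]$ cover $[t,T]$ up to a finite set.\quad$\Box$

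\medskip
{\it Proof of Theorem 3.2.}\quad Put $\eta_l(s):=\Phi^{-1}(s)A_l(s,\bar X(s))$. By (\ref{flow}) and It\^o's formula,
\[
d\eta_l=\Phi^{-1}(\mathcal L_{\bar u}A_l)(s,\bar X)\,ds+\sum_j\Phi^{-1}(\mathcal M^j_{\bar u}A_l)(s,\bar X)\,dW^j .
\]
Fix a sample point at which Lemma 3.4 holds for $\eta_1,\dots,\eta_N$. Take $s>t$ so close to $t$ that $(r,\bar X(r))$ stays in the neighbourhood from (H6) for $r\le s$. Let $\zeta\perp\mathcal S(s)$.

We show by induction on $l$ that $\langle\zeta,\eta_l\rangle=0$ on $[t,s]$. Suppose this holds for all $i<l$. By Lemma 3.4, for a.e.\ $r\in[t,s]$ the vector $\zeta$ is orthogonal to $\Phi^{-1}\mathcal L_{\bar u}A_i$ and $\Phi^{-1}\mathcal M^j_{\bar u}A_i$, $i<l$. It is also orthogonal to $\Phi^{-1}A_i$, $i<l$, and to every $\Phi^{-1}\sigma^j(r,\bar X,v)$. Condition (H6) with $u=\bar u(r)$ gives $\langle\zeta,\eta_l(r)\rangle=0$ for a.e.\ $r\in[t,s]$, hence for all such $r$ by continuity.

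At $r=t$ we obtain $\zeta\perp A_l(t,x)$ for all $l$, so $\zeta=0$. Since $\mathcal S$ increases, $\mathcal R(s)=\R^n$ for every $s>t$. Theorem 3.1(ii) gives the second assertion. Under (H6$'$), the same induction applies to any $\zeta\in\ker\Gamma(s)$, because such a vector is orthogonal to $\Phi^{-1}\bar\sigma^j$ a.e.\ on $[t,s]$.\quad$\Box$

\head{Remark 3.2} Condition (H6$'$) holds in each of the following cases.

(a) $\sigma$ is smooth and uncontrolled, and the Lie algebra generated by its columns spans $\R^n$ at $(t,x)$. The controlled drift is arbitrary. One takes the iterated brackets as the $A_l$.

(b) $\sigma$ is smooth and uncontrolled, and $b=b_0(s,y)+\sum_jc_j(s,y,u)\sigma^j$, with $b_0$ smooth and $c_j$ of class $C^1$ in $y$. Moreover, the parabolic H\"ormander condition holds at $(t,x)$ for $\sigma^0:=b_0-\frac12\sum_j\sigma^j_x\sigma^j$ and $\sigma^1,\dots,\sigma^d$. Here
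\[
\mathcal L_uA=A_s+[\sigma^0,A]+\sum_j\Big\{\tfrac12[\sigma^j,[\sigma^j,A]]+c_j[\sigma^j,A]-\big((c_j)_xA\big)\sigma^j\Big\},
\]
so $A_s+[\sigma^0,A]$ may be listed after $A$ and the fields $[\sigma^j,A]$.

(c) The state splits into blocks $(y^1,\dots,y^m)$. The matrix $\sigma$ acts only on the first block and has full row rank there. For $i\ge2$, $b^i$ depends only on $(s,y^{i-1},\dots,y^m,u)$, and $\partial b^i/\partial y^{i-1}$ is everywhere onto. One lists the coordinate vectors block by block. The control may enter every coefficient, and no smoothness beyond (H3) is needed.

\medskip
Our last theorem is quantitative. Recall that $\xi$ is a {\it proximal subgradient} of $V(t,\cdot)$ at $x$ if $V(t,x+y)\ge V(t,x)+\langle\xi,y\rangle-c|y|^2$ for some $c$ and all small $y$. Under (H5), one exists at almost every $x$, by Lemma 3.3 and Alexandrov's theorem.

\head{Theorem 3.3} {\it Let (H1)--(H3) and (H5) hold, let $\bar u$ be optimal at $(t,x)$, and let $\gamma>1$. Almost surely, for every $s_0$ such that $\Gamma(s_0)$ is invertible, there is a finite random $K$ such that
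\begin{equation}\label{rate}
-C|y|^2\le\Delta(s,y)\le K|y|^2\log^\gamma(1/|y|),\qquad s\in[s_0,T],\quad0<|y|\le\tfrac12 .
\end{equation}
Under (H6$'$) this covers every $s_0>t$. If $V(t,\cdot)$ has a proximal subgradient at $x$, then (\ref{rate}) holds almost surely with $s_0=t$, with no condition on $\Gamma$.}

\smallskip
{\it Proof.}\quad By Lemma 3.3, $\Psi(s,y):=\Delta(s,y)+C|y|^2$ is convex in $y$. It vanishes at $y=0$, where it has the subgradient $0$ by Theorem 3.1(ii). So $\Psi\ge0$, which is the lower bound.

Consider a family of type (B). Its direction $\theta$ does not depend on $\ep$, and $R'(t)\le C\ep^2$ by Lemma 3.2. Take $\ep=2^{-i}$, $\lambda=i^\gamma4^{-i}$ and $\kappa\in(1/\gamma,1)$. Lemmas 3.1 and 3.2 give
\[
\PP\big(\sup_sR'(s)>\lambda\big)+\PP(\mathcal E_\ep>\lambda)\le C\big(i^{-\gamma\kappa}+i^{-\gamma}\big),
\]
which is summable in $i$. By the Borel--Cantelli lemma and (\ref{key}), almost surely
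\begin{equation}\label{dyadic}
\sup_{s\ge r}\Psi\big(s,\pm2^{-i}\Phi(s)\theta\big)=O(i^\gamma4^{-i}),\qquad i\to\infty,
\end{equation}
for all the vectors $\theta=\int_t^r\Phi^{-1}\bar\sigma^j\,d\tau$ with $r$ rational.

Suppose that $\Gamma(s_0)$ is invertible. Those of these vectors with $r\le s_0$ span $\R^n$, since a vector orthogonal to all of them lies in $\ker\Gamma(s_0)$. Choose a basis $\theta^1,\dots,\theta^n$ among them. As $\Phi^{-1}$ is bounded on $[t,T]$, the convex hull of the points $\pm\Phi(s)\theta^l$ contains a ball about $0$ of radius $c>0$ independent of $s$. By convexity and (\ref{dyadic}), $\Psi(s,y)=O(i^\gamma4^{-i})$ uniformly for $s\ge s_0$ and $|y|\le c2^{-i}$. This gives the upper bound for small $y$. For the remaining $y$, it follows from the Lipschitz bound on $\Delta$ after enlarging $K$.

Finally, a proximal subgradient at $x$ equals $p(t)$, by (\ref{main}). In case (A), Lemma 3.2 then gives
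\[
R'(t)=-\hat Y(t)-\big[V(t,x+\ep a)-V(t,x)\big]\le C\ep^2 .
\]
The same argument applies, with $r=t$ and the coordinate vectors as the basis.\quad$\Box$

\medskip
The examples below show the limits of these results. In all of them $t=0$, $x=0$, $\phi=0$, the generator does not depend on $(Y,Z)$, and (H1)--(H5) hold.

\head{Example 3.1} ({\it The subspace $\mathcal R(s)$ cannot be enlarged.}) Let $dX=AX\,ds+B\,dW$ with constant matrices. Let $\mathcal K$ be the range of $(B,AB,\dots,A^{n-1}B)$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Take $\U$ to be the closed unit ball of $\R^n$ and $f(s,y,u)=\langle u,\Pi e^{-As}y\rangle$. The process $\Pi e^{-As}X(s)$ is constant in time, so
\[
V(s,y)=-(T-s)\,|\Pi e^{-As}y| .
\]
The control $\bar u=0$ is optimal, with $p=0$ and $\mathcal R(s)=\mathcal K$. For $s<T$, the super-jet at $\bar X(s)$ is an ellipsoid centred at $0$ and of full dimension in $\mathcal R(s)^\perp$.

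For these dynamics and any cost, $\mathcal R(s)\supset\mathcal K$ when $s>0$. Hence Kalman's rank condition $\mathcal K=\R^n$ is necessary and sufficient for (\ref{equal}) to hold on $(0,T]$ for all costs satisfying (H2)--(H4).

\head{Example 3.2} ({\it Under (H6$'$), $V$ need not be $C^1$.}) Let $T=1$, $\U=[-2,2]\times[-1,1]$, and
\[
dX_1=dW,\qquad dX_2=w\,ds,\qquad w:=u_1+\sin X_1,\qquad f=u_2X_2-\tfrac12w^2 .
\]
Condition (H6$'$) holds at every point, with the fields $e_1$, $(\cos y_1)e_2$, $(\sin y_1)e_2$. Starting from $(s,y)$, we have
\[
\int_s^1f\,dr\le(1-s)|y_2|+\int_s^1\big[(1-r)|w|-\tfrac12w^2\big]dr\le(1-s)|y_2|+\tfrac16(1-s)^3 .
\]
Equality holds for $w=\pm(1-r)$ and $u_2=\pm1$, with the sign of $y_2$ (either sign if $y_2=0$). So $V(s,y)=-(1-s)|y_2|-(1-s)^3/6$, which is singular on $\{y_2=0\}$ for every $s<1$. In particular, the initial time must be excluded in Theorem 3.2.

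\head{Example 3.3} ({\it H\"ormander's condition for each constant control is not enough.}) Let $T=1$, $\U=[0,1]\times[-1,1]$ and $X=(X_1,\tilde X)\in\R\times\R^2$. Let $O$ be the rotation by $\pi/2$, and put $e(\tau):=(\cos\tau,\sin\tau)^\top$. Consider
\[
dX_1=dW,\qquad d\tilde X=\big[O\tilde X+(\sin X_1)e(u_1)\big]ds,\qquad f=u_2\eta-|u_1-s|,\qquad\eta:=\langle Oe(s),\tilde X\rangle .
\]
For each constant $u$, the diffusion field and its first two brackets with the drift span $\R^3$ at the origin. However, $d\eta=\sin X_1\sin(u_1-s)\,ds$, so changing $\eta$ costs at least as much as it gains. Therefore $V(s,y)=-(1-s)|\langle Oe(s),\tilde y\rangle|$. The control $\bar u(s)=(s,0)$ is optimal and keeps $\eta=0$. Both inclusions in (\ref{old}) are strict for all $s<1$.

\head{Example 3.4} ({\it Theorem 3.3 fails for $\gamma=1$.}) For $m\ge3$, put
\[
\nu_m:=2+\lfloor m\log m\log\log m\rfloor,\qquad\ell_3:=\tfrac12,\qquad\ell_{m+1}:=\ell_m/\nu_m,\qquad\rho_m:=\nu_m^{-3/2}\ell_m .
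\]
Then $\sum1/\nu_m=\infty$, $\sum\nu_m\ell_m^2<\infty$, $\rho_{m+1}\le\rho_m/2$, and $\log(1/\rho_m)=O(m\log m)=o(\nu_m)$. For $y\in\R^2$, define $g(y,0):=0$ and
\[
g(y,1/m):=\nu_m\rho_m(y_2-\rho_m)-\ell_m^2\sin^2(\pi y_1/\ell_m).
\]
These functions have uniformly bounded first and second derivatives, and they tend to $0$ locally uniformly as $m\to\infty$. Let $T=2$, $\U=[-1,1]\times(\{0\}\cup\{1/m:m\ge3\})$ and $\chi(s):=(1-s)^+$. Consider
\[
dX_1=\chi\,dW,\qquad dX_2=\chi w\,ds,\qquad w:=\sin X_1-u_1,\qquad f=-C_0w^2+2(s-1)^+g(X,u_2),
\]
where $C_0$ is chosen below. Condition (H6$'$) holds at $(0,0)$ with the fields $e_1,e_2$. The state does not move after time $1$, so $V(1,\cdot)=-G$, where $G:=\sup_{u_2}g(\cdot,u_2)\ge0$.

We claim that there is an absolute constant $C_0$ such that, for every control and every initial state $y$ at time $0$,
\begin{equation}\label{claim}
\E\,G(X(1))\le C_0\Big(y_2^2+\E\int_0^1w^2ds\Big).
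\end{equation}
Define $s_m\in(0,1)$ by $\int_{s_m}^1\chi^2ds=\ell_m^2$. Put
\[
M:=|y_2|+\int_0^1|w|\,ds,\qquad\xi_m:=X_2(1)-X_2(s_m),\qquad\beta_m:=\nu_m\rho_m\big(X_2(s_m)-\rho_m/2\big)^+ .
\]
Then $|X_2(s_m)|\le M$ and $\xi_m^2\le\ell_m^2\int_0^1w^2ds$. Since $\rho_m(\xi_m-\rho_m/2)\le\xi_m^2/2$,
\[
g(X(1),1/m)^+\le\Big[\beta_m-\ell_m^2\sin^2\big(\pi X_1(1)/\ell_m\big)\Big]^++\tfrac12\nu_m\ell_m^2\int_0^1w^2ds .
\]
Given $\F_{s_m}$, the variable $X_1(1)/\ell_m$ is Gaussian with variance $1$. Its fractional part therefore has a density bounded by an absolute constant $c$. The set of $z\in[0,1)$ with $\ell_m^2\sin^2\pi z<\beta_m$ has measure at most $\beta_m^{1/2}/\ell_m$. So the conditional expectation of the first term is at most
\[
c\,\beta_m^{3/2}/\ell_m\le c\,\rho_m^{1/2}M^{3/2}1_{\{\rho_m<2M\}} .
\]
Because $\rho_{m+1}\le\rho_m/2$, the sum of these bounds over $m$ is at most $CM^2$. Since $G\le\sum_mg(\cdot,1/m)^+$, this proves (\ref{claim}).

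With this $C_0$ in the cost, we get $V(0,y)\ge-C_0y_2^2$. From the origin, the control $\bar u=(\sin X_1,0)$ has cost $0$ and is therefore optimal. Along it $\bar X_2=0$ and $p=0$. Both hypotheses of Theorem 3.3 are met: $\Gamma(s)$ is invertible for $s>0$, and $0$ is a proximal subgradient of $V(0,\cdot)$ at the origin.

Let $B_m$ be the set of $z\in\R$ for which the fractional part of $z/\ell_m$ is less than $1/\nu_m$. These sets are $1$-periodic, and each prescribes a different digit in a mixed-radix expansion of $z$. Under Lebesgue measure on $[0,1)$ they are therefore independent, with measures $1/\nu_m$. By the second Borel--Cantelli lemma, almost every $z$ lies in infinitely many $B_m$. Since $\bar X_1(1)$ has a density, almost surely it does so too. For each such $m$ and $y^m:=(0,12\rho_m)$,
\[
\Delta(1,y^m)=G(\bar X_1(1),12\rho_m)\ge11\nu_m\rho_m^2-\pi^2\ell_m^2/\nu_m^2=(11-\pi^2)\nu_m\rho_m^2 .
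\]
As $\log(1/\rho_m)=o(\nu_m)$, we conclude that
\[
\limsup_{y\to0}\frac{\Delta(1,y)}{|y|^2\log(1/|y|)}=\infty,\quad\PP\mbox{-a.s.}
\]
In particular, $V(1,\cdot)$ is differentiable at $\bar X(1)$ but has no proximal subgradient there, so its second-order sub-jet is empty. Note also that the law of $\bar X(s)$ is singular for every $s$. Thus Theorem 3.2 cannot be deduced from Rademacher's theorem and the existence of a density.

\section{Concluding Remarks}

We have completed the inclusions (\ref{old}) by an upper bound on the super-jet, valid under (H1)--(H3) for any control domain. Under (H4) and the bracket condition (H6), an optimal trajectory almost surely never meets a point of spatial non-differentiability of $V$ after the initial time. The classical relation $p=V_xq$ then holds along it. Under (H5) and (H6$'$), the remainder is quadratic up to a logarithmic factor whose range of exponents is optimal.

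Two questions remain. Condition (H6) is sufficient, but we have characterized the equality (\ref{equal}) only for the linear dynamics of Example 3.1. Also, Theorem 3.1 uses all available diffusion directions, whereas Theorem 3.3 uses only those selected by the optimal control. We do not know whether (\ref{rate}) holds when (H6$'$) is replaced by (H6).

\end{document}
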